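# Single-Node Rules for Global MAP: Annealing Works Exactly under Subexponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kohli and Shah proved that repeated optimization over random balls finds a near-optimal Maximum A Posteriori (MAP) assignment in every pair-wise Markov random field (MRF) on a graph of polynomial growth. We ask when the balls can be shrunk to single nodes, if optimization is replaced by Gibbs sampling with geometric cooling. This algorithm is plain simulated annealing. We show that it is an approximation scheme for all MRFs on a class of graphs, with a cooling rate per sweep independent of the instance, *if and only if* the class has subexponential growth. On such a class, $O_\varepsilon(n\log n)$ single-node updates give a $(1-\varepsilon)$-approximation, however uneven the potentials are. The converse applies even to binary trees, where ball updates succeed. There, cooling can drive a ratchet that keeps annealing a constant factor from the optimum, even in runs of length $\exp(n^{\Omega(1)})$.

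## 1 Introduction

A Markov random field describes many interacting variables through potentials on the nodes and edges of a graph. Finding its most likely assignment is a basic task in vision, coding and statistical physics. The task is NP-hard, so it is usually approached by local changes to a current assignment.

Jung, Kohli and Shah [12] gave such a method a guarantee that depends on the graph alone. Their algorithm re-optimizes random balls, and it is near-optimal for arbitrary potentials when the volume of balls grows polynomially. The balls must get larger as the error shrinks. Their result thus rests on two things, large moves and slow growth. We show that slow growth is exactly the condition under which annealing can do without the large moves.

**Related Work.** Simulated annealing [14] changes one node at a time. With logarithmic cooling it converges to an optimum [7, 8], but possibly only after exponential time. In practice one cools geometrically, and little is known about the approximation this achieves. Approximation schemes have been established for particular tractable problems: maximum matching at a fixed temperature [18], and minimum spanning trees under geometric cooling [5].

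Chen, Mikulincer, Reichman and Wein [4] proved strong lower bounds for annealing on independent sets. On trees their lower bound concerns the exact optimum, and they show that a near-optimal independent set is reached in polynomial time. Galanis, Štefankovič and Zhang [6] use annealing to sample on random regular graphs in the non-reconstruction regime.

The closest work in method is that of Liu, Mohanty, Raghavendra, Rajaraman and Wu [15]. They use the fact that a chain which dissipates little entropy is locally near equilibrium, an idea that goes back to Holley [9]. Their guarantees are for specific problems at one temperature. Arbitrary potentials require many temperatures, and one must then show that later stages preserve what earlier stages achieved. We find that this is true under subexponential growth and false otherwise.

Approximation schemes that explicitly decompose the graph are well known, for example [13], and we do not improve their running times. Our subject is what annealing achieves when it is given no decomposition.

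**Our Contribution.** We determine the graph classes on which annealing with geometric cooling works for all MRFs.

On the positive side, it is a near-linear time approximation scheme on every class of subexponential growth. This covers NP-hard problems such as weighted Max-Cut on three-dimensional grids. We assume no mixing property and no bound on the potentials. To our knowledge, such a guarantee was not known even on the square grid.

On the negative side, it fails on every other class. On bounded-degree graphs of exponential growth we build an MRF whose light variables turn a falling temperature into an oscillating force. The force winds up a "spring" of heavy variables, which are too cold to unwind.

**Organization.** Section 2 states the results and Section 3 specifies the algorithm. Sections 4, 5 and 6 prove the three theorems. The supporting lemmas are proved in the appendices.

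## 2 Main Results

**Definitions & Problem Statement.** Let $G=(V,E)$ have $n$ nodes, and let $\Sigma$ be a set of $q\ge2$ labels.

**Definition 1 (Pair-wise MRF).** *An MRF on $G$ is given by finite non-negative potentials $\phi_v$ and $\psi_{uv}$. It gives $\mathbf x\in\Sigma^V$ probability proportional to $e^{H(\mathbf x)}$, where*
$$H(\mathbf x)=\sum_{v\in V}\phi_v(x_v)+\sum_{(u,v)\in E}\psi_{uv}(x_u,x_v).$$

Write $H^*=\max H$. The *weight* $w_v$ or $w_e$ of a node or edge is the maximum of its potential minus the minimum. Let $W$ be the total weight, assumed positive. If $G$ has maximum degree $\Delta$, then
$$W\le(\Delta+2)H^*. \tag{1}$$
Indeed, the nodes have total weight at most $H^*$, and so does each of the $\Delta+1$ matchings in an edge coloring (cf. [12, Lemma 5]).

The algorithm ANNEAL$(\tau)$ of Section 3 is the Gibbs sampler with a temperature that falls by a factor $e$ every $\tau$ sweeps. It makes $\lceil\tau n\ln(\tau^2n)\rceil$ single-node updates and outputs $\widehat{\mathbf x}$. For a class $\mathcal G$ of finite graphs, define
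$$\mathrm{err}_q(\mathcal G,\tau)=\sup\frac{H^*-\mathbb E[H(\widehat{\mathbf x})]}{H^*},$$
where the supremum is over all MRFs with $q$ labels on graphs in $\mathcal G$.

**Growth of a Graph Class.** Let $d$ be the graph distance and $\mathbf B(v,r)=\{u:d(u,v)\le r\}$.

**Definition 2 (Subexponential Growth).** *Let $\Gamma(r)$ be the supremum of $|\mathbf B(v,r)|$ over all nodes of all graphs in $\mathcal G$. The class has subexponential growth if $\Gamma$ is finite and $\Gamma(r)^{1/r}\to1$.*

**Statement of Main Results.**

**Theorem 1.** *Let $\mathcal G$ have subexponential growth. For every $q$ and $\varepsilon\in(0,1/2]$ there is $\tau_0$ such that $\mathrm{err}_q(\mathcal G,\tau)\le\varepsilon$ for all $\tau\ge\tau_0$. If $\Gamma(r)\le Cr^\rho$ for all $r\ge1$, with $\rho\ge1$, one can take*
$$\ln\tau_0=O_{C,\rho,q}\big(\varepsilon^{-(2\rho+1)}\ln^{2\rho}(1/\varepsilon)\big).$$

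By Markov's inequality, the best of $k$ independent runs then has relative error at most $2\varepsilon$ with probability at least $1-2^{-k}$.

**Theorem 2.** *For every $\Delta$ and $\lambda>1$ there are $A$ and $q_0$, and for every $q\ge q_0$ there are $c>0$ and $\tau_1$, with the following property. Let $\tau\ge\tau_1$ and $R=\lfloor A\ln\ln\tau\rfloor$. Let $G$ have maximum degree at most $\Delta$ and contain a ball of radius $R$ with at least $\lambda^R$ nodes. Then there is an MRF with $q$ labels on $G$ for which, with probability at least $0.99$, every assignment visited by* ANNEAL$(\tau)$ *has $H\le(1-c)H^*$.*

On the complete binary tree with $n$ nodes, this applies to every $\tau$ between a constant and $\exp(n^{c'})$, for some $c'>0$.

**Theorem 3.** *Let $q\ge3$, and let $G$ contain a ball of integer radius $r$ with $N\ge2$ nodes. There is an MRF with $q$ labels on $G$ on which* ANNEAL$(\tau)$ *has*
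$$\mathbb E[H(\widehat{\mathbf x})]\le\Big(1-\frac1{24r}\Big)H^*\qquad\text{for all }\tau\le(q-1)^{rN}.$$
*The same bound holds for every predetermined non-increasing sequence of at most $n(q-1)^{rN}$ temperatures.*

On $\rho$-dimensional grids with $q\geq3$, error $\varepsilon$ therefore requires $\ln\tau=\Omega(\varepsilon^{-(\rho+1)})$. So the form $\tau=\exp(\mathrm{poly}(1/\varepsilon))$ in Theorem 1 is unavoidable. Together the theorems answer our question.

**Corollary 1.** *If $\mathcal G$ has subexponential growth, then $\mathrm{err}_q(\mathcal G,\tau)\to0$ as $\tau\to\infty$, for every $q$. Otherwise $\inf_\tau\mathrm{err}_q(\mathcal G,\tau)>0$ for every sufficiently large $q$.*

In contrast, ball updates succeed on all bounded-degree trees, by a standard exchange argument. Group the edges by depth modulo $r$ and delete the lightest group. Each remaining component lies in the ball of radius $r$ about its top node. The gains from copying an optimum onto one component of $\mathbf x$, summed over the components, are at least $H^*-H(\mathbf x)-3W/r$. Optimizing a uniformly random ball of radius $r$ gains at least $1/n$ of this in expectation. After $t$ steps the expected error is thus at most $(3/r+e^{-t/n})W$.

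## 3 Algorithm Description

The algorithm has one parameter $\tau\ge2$. It uses $n$ and $W$ to set the temperatures, and each update reads only the potentials at one node and the labels of its neighbors.

> **ANNEAL$(\tau)$**
>
> (0) Set $\gamma=1/(\tau n)$, $\;T_t=\tau We^{-\gamma t}$ and $t_{\max}=\lceil\tau n\ln(\tau^2n)\rceil$.
>
> (1) Draw $\mathbf x\in\Sigma^V$ uniformly.
>
> (2) For $t=1,\dots,t_{\max}$:
>
> - (a) Draw a node $v$ uniformly.
> - (b) Resample $x_v$ with probabilities proportional to $e^{H(\mathbf x)/T_t}$, leaving the other labels unchanged.
>
> (3) Output $\widehat{\mathbf x}=\mathbf x$.

The final temperature is at most $W/(\tau n)$. We write $\beta_t=1/T_t$, and we use the formula for $T_t$ at all integers $t$.

## 4 Proof of Theorem 1

The theorem follows from an explicit bound.

**Lemma 1.** *Let $\varepsilon\in(0,1/2]$, $\theta\in(0,\varepsilon^2]$ and $S=\theta\sum_{j\ge0}\Gamma(j)e^{-\theta j}$. Let $r\ge1$ be an integer and $\delta=\Gamma(r)^{1/r}-1$. Suppose that*
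$$M\ge\max\{\varepsilon^{-2},\ \varepsilon^{-1}S\ln q\},\qquad \delta\ln M\le\varepsilon^2,\qquad \tau\ge\varepsilon^{-1}\exp(Me^{2\theta r}).$$
*Then $\mathbb E[H(\widehat{\mathbf x})]\ge H^*-38\varepsilon W$.*

Under subexponential growth, $S$ is finite for $\theta=\varepsilon^2$, and $\delta\to0$ as $r\to\infty$. We can therefore choose $M$, then $r$, then $\tau$.

Under polynomial growth, take $r=\lceil C'\varepsilon^{-2}\ln^2(1/\varepsilon)\rceil$ and $\theta=1/r$. Then $S=O(r^\rho)$, so we may take $M=O(r^\rho/\varepsilon)$. This gives $\delta\ln M=O(\ln^2r/r)\le\varepsilon^2$ when $C'$ is large. In both cases, (1) and a rescaling of $\varepsilon$ give Theorem 1.

**Proof of Lemma 1.** Note that $S\ge1$, $M\ge4$ and $\tau\ge4M$, so $\gamma\le\varepsilon^2/4$. Put $p=\lceil\ln(1+\varepsilon)/\gamma\rceil$ and $\eta=e^{\gamma p}-1$. Then
$$\varepsilon\le\eta\le2\varepsilon,\qquad 1-\varepsilon\le\gamma p/\eta\le1,\qquad (1+\eta)T_t=T_{t-p}.$$

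*Free energy.* For $B\subseteq V$, let $H_B$ be the sum of the potentials of the nodes and edges inside $B$, and let $\bar H_B$ be its mean under the uniform distribution. Let $I(\nu)\in[0,|B|\ln q]$ be the relative entropy of a law $\nu$ on $\Sigma^B$ with respect to the uniform one. The Gibbs variational principle states that
$$f_B(T):=T\ln\mathbb E_{\rm unif}\,e^{H_B/T}=\max_\nu\{\mathbb E_\nu H_B-T\,I(\nu)\}. \tag{2}$$
In particular $f_B$ is non-increasing and at least $\bar H_B$. Define
$$g_B(T)=f_B(T)-f_B((1+\eta)T).$$

Let $\mu_t$ be the law of $\mathbf x$ after step $t$, and let $\Phi_t=\mathbb E_{\mu_t}H-T_tI(\mu_t)$. Then $\Phi_0=\bar H_V$ and $\mathbb E[H(\widehat{\mathbf x})]\ge\Phi_{t_{\max}}$.

Fix a step $t$, and write $\mu=\mu_{t-1}$, $T=T_t$ and $\pi\propto e^{H/T}$. Let $D$ denote relative entropy, and put
$$D_B=\mathbb E_{\mu}\,D\big(\mu(\cdot\mid \mathbf x_{V\setminus B})\,\|\,\pi(\cdot\mid \mathbf x_{V\setminus B})\big),\qquad D_v=D_{\{v\}}.$$
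By the chain rule, resampling $v$ lowers $D(\mu\|\pi)$ by exactly $D_v$. By convexity, step $t$ lowers it by at least $\frac1n\sum_vD_v$. Moreover $\mathbb E_\mu H-TI(\mu)=f_V(T)-TD(\mu\|\pi)$ and $T_{t-1}-T_t\ge\gamma T$. Hence
$$\Phi_t-\Phi_{t-1}\ge\gamma T\Big(I(\mu)+\tau\sum_vD_v\Big). \tag{3}$$

The next two lemmas are proved in Appendices A and B. The first says that a block contributes to (3) whether or not it is in equilibrium. We write $\mu_B$ for the marginal on $B$, and $w(\partial B)$ for the weight of the edges leaving $B$.

**Lemma 2.** *If the edges inside $B$ have total weight at most $T\ln(\eta\tau)$, then*
$$\eta T\Big(I(\mu_B)+\tau\sum_{v\in B}D_v\Big)\ge g_B(T)-w(\partial B).$$

**Lemma 3.** *$V$ has a partition into parts of diameter at most $2r$ in the metric $d$, such that the edges between parts have total weight at most $2\delta W$.*

*Smoothed scales.* Define
$$c_v=w_v+\sum_{e\ni v}w_e,\qquad s_v=\sum_uc_u\,e^{-\theta d(u,v)}.$$
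We have $\sum_vc_v\le2W$, and summation by parts gives $\sum_ve^{-\theta d(u,v)}\le S$. Therefore
$$s_v\ge c_v,\qquad s_u\le e^\theta s_v\ \text{ for }(u,v)\in E,\qquad \sum_vs_v\le2SW. \tag{4}$$
The last bound is the essential use of subexponential growth.

At temperature $T$, call $v$ *frozen* if $s_v>MT$, *hot* if $s_v<T/M$, and *active* otherwise. A *block* is the set of active nodes in one part of Lemma 3. The *cells* are the blocks, the set $F_T$ of frozen nodes, and the set $L_T$ of hot nodes. Let $b(T)$ be the weight of the edges joining different cells.

If $B$ is a block and $v\in B$, then $\sum_{u\in B}c_u\le e^{2\theta r}s_v\le e^{2\theta r}MT$. So Lemma 2 applies to every block. Subadditivity of entropy gives $I(\mu)\ge\sum_BI(\mu_B)$, and (3) becomes
$$\Phi_t-\Phi_{t-1}\ge\frac\gamma\eta\Big(\sum_{\text{blocks }B}g_B(T)-2b(T)\Big).$$

We now compare the blocks with the whole graph. The sum of the potentials between cells takes values in an interval of length $b(T)$. Hence $g_V(T)\le\sum_{\text{cells }B}g_B(T)+b(T)$. For the frozen cell, (2) gives $g_{F_T}(T)\le\eta T|F_T|\ln q$. For the hot cell, the bounded-differences bound on the moment generating function [16] gives
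$$g_{L_T}(T)\le f_{L_T}(T)-\bar H_{L_T}\le\sum_{v\in L_T}\frac{c_v^2}{8T}.$$
Altogether, with $T=T_t$,
$$\Phi_t-\Phi_{t-1}\ge\frac\gamma\eta g_V(T)-\frac{3\gamma}\eta b(T)-\gamma T|F_T|\ln q-\frac\gamma\eta\sum_{v\in L_T}\frac{c_v^2}{8T}. \tag{5}$$

*Error bound.* We sum the four terms of (5) over $t$.

The first term telescopes, because $g_V(T_t)=f_V(T_t)-f_V(T_{t-p})$. Since $T_{t_{\max}-p+1}\le2W/(\tau n)$, its sum is at least
$$\frac{\gamma p}\eta\Big(f_V\Big(\frac{2W}{\tau n}\Big)-f_V(\tau W)\Big).$$
By (2), $f_V(2W/(\tau n))\ge H^*-2W\ln q/\tau\ge H^*-\varepsilon W$. By Hoeffding's lemma, $f_V(\tau W)\le\bar H_V+W/(8\tau)$. So the sum is at least $H^*-\bar H_V-3\varepsilon W$.

For the second term, consider an edge of positive weight. It can join two blocks only if Lemma 3 cuts it, and then only while $\ln T$ lies in an interval of length $2\ln M$. By (4), its ends can have different types (frozen, active, hot) only while $\ln T$ lies in one of two intervals of length $\theta$. Thus
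$$\gamma\sum_tb(T_t)\le2\delta W(2\ln M+\gamma)+2(\theta+\gamma)W\le10\varepsilon^2W,$$
and the second term costs at most $30\varepsilon W$.

For each node, the last two terms are geometric series. Using $\gamma/(1-e^{-\gamma})\le2$ and (4), they cost at most
$$\sum_v\frac{2s_v\ln q}M\le4\varepsilon W\qquad\text{and}\qquad\sum_{v:\,c_v>0}\frac{2c_v^2}{8\eta Ms_v}\le\varepsilon W.$$
Hence $\Phi_{t_{\max}}\ge H^*-38\varepsilon W$. □

## 5 Proof of Theorem 2

**Constants.** Choose $\kappa\in(0,1/8)$ so small that $(e\Delta/4\kappa)^{4\kappa}<\lambda$. Put
$$\xi=\frac\kappa4,\qquad A=\frac1{3\xi\ln2},\qquad K=\frac{20}{\xi\,(1-2^{-\kappa/2})},\qquad q_0=1+\lceil e^{12K+1}\rceil.$$
Given $q\ge q_0$, fix an integer $g\ge2$ with $2^{\kappa g/2}\ge\ln q$, and let $m=\lfloor\kappa R/(g+1)\rfloor$. The definition of $R$ gives
$$2^{3\xi R}\le\ln\tau\le2\cdot2^{3\xi R}. \tag{6}$$
Throughout, $R$ is large in terms of these constants, and all asymptotic statements are uniform in $n$. Since $\kappa=4\xi$, a probability of $\exp(-2^{\kappa R}/O(R))$ survives a union bound over $\tau^{O(1)}$ events.

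**The graph.** The first step, proved in Appendix C, finds a regular tree inside the ball.

**Lemma 4.** *$G$ contains a rooted tree of depth at most $R$ with the following properties. At each level but the last, either all nodes have one child or all nodes have two. At least $4\kappa R$ levels are of the second kind.*

Follow a path down from the root. Name its first $m$ nodes $y_{m-1},\dots,y_0$ and its next node $o$. We call $y_0,\dots,y_{m-1}$ the *spring*, and the subtree rooted at $o$ the *engine*. The engine has at least $3\kappa R$ branching levels. Let $n_\ell$ be the number of its nodes at depth $\ell$ below $o$.

The sequence $\log_2n_\ell-\kappa\ell$ starts at $0$, rises by at most $1$ per level, and ends at $2\kappa R$ or more. For $i=1,\dots,m$, let the *sensor level* $\ell_i$ be the first level at which it reaches $\kappa R+(i-1)(g+1)$. Then
$$n_{\ell_1}\ge2^{\kappa R},\qquad \ell_{i+1}\ge\ell_i+g,\qquad n_{\ell_{i+1}}\ge4n_{\ell_i},\qquad n_j\le2^{-\kappa(\ell_i-j)}n_{\ell_i}\ \ (j\le\ell_i). \tag{7}$$

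**The MRF.** The label of an engine node $v$ determines a *spin* $\sigma_v=\pm1$. At level $\ell_i$, all labels but one have spin $(-1)^i$. At the other levels, the labels are split between the spins as evenly as possible.

The label of $y_j$ determines a *position* $z_j\in\mathbb Z_4$ through any fixed surjection. Put $z_m=0$, and let $d_j\in\{0,1,2,3\}$ be $z_j-z_{j+1}$ modulo $4$. The node $y_0$, which is the parent of $o$, has spin $(-1)^{z_0}$.

The *cost* of an assignment is the sum of the following terms.

- Each engine node at level $\ell$ pays $e^{\ell/R}/n_\ell$ if its spin differs from that of its parent.
- For $0\le j<m$, the spring pays $b_jd_j^2$, where $b_j=(2m-j)/(40m)$.

Each term gives a potential, equal to the maximum of the term minus its value. All other potentials on $G$ are zero. Cost zero is attained when all spins are $+1$ and all positions are $0$. Therefore
$$H^*=W\le4R,\qquad H^*-H(\mathbf x)=\mathrm{cost}(\mathbf x).$$
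It suffices to show that the cost is $\Omega(m)$ at all times, with probability $1-o(1)$.

**Strokes.** *Stroke $i$* is the set of steps with $Kn_{\ell_i}\le\beta_t\le2Kn_{\ell_i}$. By (6) and (7), the strokes are disjoint and occur in order within the run. Each has $\tau n\ln2+O(1)$ steps. Let
$$t_1=n\lceil\exp(2^{2\xi R})\rceil\le n\sqrt\tau.$$
A step of a stroke is *late* if it is not among the first $t_1$. Each stroke has at least $\tau n/2$ late steps.

During stroke $i$, the sensors above level $\ell_i$ are too few to matter, and those below it are attached too weakly. The preferred spin of level $\ell_i$ then climbs to the root. This is the main step, and it is proved in Appendix D.

**Lemma 5.** *Just before any given late step of stroke $i$,*
$$\Pr[\sigma_o\ne(-1)^i]\le2\exp(-2^{\kappa R}/2R).$$

The next lemma, proved in Appendix E, says that the spring is a ratchet. Call a state of the spring *settled for $\sigma$* if, with $\sigma_o=\sigma$, no spring node can lower the cost by changing its position.

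**Lemma 6.** *(a) Given all other labels, a spring node has a unique best position. Every other position costs at least $1/(40m)$ more.*

*(b) Suppose that spring nodes move only to best positions, while $\sigma_o$ varies arbitrarily. Suppose that at $k\le m$ successive moments the spring is settled for alternating spins. Then from the last of these moments on, at least $k-1$ of the $d_j$ are non-zero.*

The last lemma, proved in Appendix F, covers the time before the spring is wound. The lower levels of the engine are then still disordered.

**Lemma 7.** *There is a constant $p_0>0$ such that, with probability $1-o(1)$, the cost is at least $p_0m/8$ at all times up to the end of stroke $\lceil m/2\rceil$.*

**Winding the spring.** We exclude three bad events.

The first is that, in stroke $1$ or later, an updated spring node misses its best position. Put $a=2^{\kappa R}/(40m)$. By Lemma 6(a), the expected number of such updates is at most
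$$\sum_{k\ge0}\frac mn\,q\,e^{-a(1+\gamma k)}\le2mq\tau e^{-a}=o(1).$$

The second is that $y_0$ is updated at a late step of some stroke $i$ while $\sigma_o\ne(-1)^i$. The node chosen at a step is independent of the past. So by Lemma 5 this has probability at most $2m\tau\exp(-2^{\kappa R}/2R)=o(1)$.

For the third, start an ideal copy of the spring from its actual state just before the first late step of stroke $i$. The copy uses the same node choices, holds $\sigma_o=(-1)^i$, and always takes best positions. Its cost, including the edge to $o$, is at most $m$. It therefore moves at most $40m^2$ times. Until it is settled, it moves with probability at least $1/n$ per step. The third bad event is that some copy is unsettled at the end of its stroke. By Markov's inequality this has probability at most $m\cdot80m^2/\tau=o(1)$.

Outside these events, the spring agrees with its ideal copy during the late steps. It is thus settled for $(-1)^i$ at the end of every stroke $i$. By Lemma 6(b), the cost is at least $(\lceil m/2\rceil-1)/40$ from the end of stroke $\lceil m/2\rceil$ onward. Lemma 7 covers all earlier times. Since $m=\Omega(R)$ and $H^*\le4R$, Theorem 2 follows. □

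## 6 Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Take a breadth-first tree of the ball, rooted at its center $v$, and let $v'$ be a child of $v$. One label has spin $+1$, and the other $q-1$ labels have spin $-1$. The non-zero potentials are these:

- Each node of the ball earns $1$ if its spin is $+1$.
- Each tree node $u\ne v,v'$ earns the size of its subtree if its spin agrees with that of its parent.
- The edge $(v,v')$ earns $4rN$ if its two spins agree.

The all-plus assignment is optimal, and $H^*\le N+rN+4rN\le6rN$.

Suppose that $\sigma_v=-1$. Every plus node lies in the subtree of a topmost plus node, and the edge above that node loses at least the size of the subtree. So $H$ is at most its all-minus value $H^*-N$. It suffices to show that $\sigma_v=-1$ at the end with probability at least $1/4$.

While $\beta_t\le\ln(q-1)$, the node term in the log-odds of $+1$ is $\beta_t-\ln(q-1)\le0$. By monotone coupling, the spins in the ball stay below those of the chain that has no node term and starts from uniform spins. That chain is symmetric under a global flip. So at the end of this period, each of $\sigma_v$ and $\sigma_{v'}$ equals $-1$ with probability at least $1/2$.

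Afterwards, an update at $v$ or $v'$ copies the spin of the other, except with probability at most $(q-1)e^{-3rN\beta_t}$. This is because the other potentials at either node have total weight at most $N$. The expected number of exceptions is at most
$$\frac2n\sum_{k\ge0}(q-1)^{1-3rN(1+\gamma k)}\le2\tau(q-1)^{1-3rN}\le2(q-1)^{1-2rN}\le\frac14.$$
For a general schedule, the bound $2(q-1)^{1-2rN}$ follows by counting its steps.

If there is no exception, the final $\sigma_v$ is one of the two spins held at the end of the first period. Which one depends only on later node choices. Hence $\Pr[\sigma_v=-1]\ge\frac12-\frac14$. □

**Proof of Corollary 1.** The first claim is Theorem 1. If the degrees in $\mathcal G$ are unbounded, Theorem 3 with $r=1$ gives error at least $1/24$ for every $\tau$.

Otherwise $\Gamma$ is finite and submultiplicative. If the growth is not subexponential, Fekete's lemma gives $\lambda>1$ with $\Gamma(R)\ge\lambda^R$ for all $R$. For $\tau\ge\tau_1$, Theorem 2 gives error at least $0.99c$. For $\tau<\tau_1$, apply Theorem 3 with a fixed $r$ such that $2^r\ge\tau_1$. □

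## 7 Conclusion

Slow volume growth entered [12] as a sufficient condition for ball updates, and trees show that it is not necessary for them. For single-node annealing with geometric cooling, subexponential growth is both necessary and sufficient. The obstruction is the transfer of energy from light variables to heavy ones, which exponential growth makes efficient.

Three questions remain open. On $\rho$-dimensional grids with $q\geq3$, we place the exponent of $1/\varepsilon$ in $\ln\tau$ only between $\rho+1$ and $2\rho+1$. Theorem 2 uses a large constant alphabet, and we do not know whether two labels suffice. Finally, its instance is chosen for a given geometric cooling rate, so it does not rule out schedules that are tuned to the instance or that cool in large jumps.

## A Proof of Lemma 2

Fix the labels $\omega$ outside $B$. Let $\nu$ and $\pi^\omega$ be the conditional laws on $B$ under $\mu$ and $\pi$.

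We first use the Holley–Stroock perturbation argument [10, 3]. The node potentials and the edges leaving $B$ define a product measure on $\Sigma^B$. The density of $\pi^\omega$ with respect to it has maximum-to-minimum ratio at most $\eta\tau$. For $F\ge0$,
$$\mathrm{Ent}(F)=\inf_{c>0}\mathbb E[F\ln(F/c)-F+c].$$
The mean conditional entropy $\mathbb E\,\mathrm{Ent}_v(F)$ has the same formula, with $c$ ranging over positive functions that do not depend on $x_v$. The integrand is non-negative. So the inequality $\mathrm{Ent}(F)\le\sum_v\mathbb E\,\mathrm{Ent}_v(F)$ for product measures transfers to $\pi^\omega$ at the price of a factor $\eta\tau$. Taking $F=\nu/\pi^\omega$ and averaging over $\omega$ gives
$$D_B\le\eta\tau\sum_{v\in B}D_v. \tag{8}$$

Next, $H(\cdot,\omega)-H_B$ takes values in an interval of length $w(\partial B)$. Therefore
$$T\,D(\nu\|\pi^\omega)\ge f_B(T)-\mathbb E_\nu H_B+T\,I(\nu)-w(\partial B).$$
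We average over $\omega$ and use the convexity of $I$ to get
$$T\,D_B\ge f_B(T)-\mathbb E_\mu H_B+T\,I(\mu_B)-w(\partial B).$$
By (2), $\mathbb E_\mu H_B\le f_B((1+\eta)T)+(1+\eta)T\,I(\mu_B)$. Hence $TD_B+\eta TI(\mu_B)\ge g_B(T)-w(\partial B)$, and (8) completes the proof. □

## B Proof of Lemma 3

We use ball growing [1]. Write $c(B)=\sum_{u\in B}c_u$. Among the nodes not yet assigned to a part, pick $v$ with the largest $c_v$. Let $B_j$ be the set of unassigned nodes in $\mathbf B(v,j)$.

Since $c(B_r)\le\Gamma(r)c(B_0)$, some $j<r$ has $c(B_{j+1})\le(1+\delta)c(B_j)$. Make $B_j$ a part. Its edges to the remaining unassigned nodes have weight at most $c(B_{j+1}\setminus B_j)\le\delta c(B_j)$. Repeating this cuts total weight at most $\delta c(V)\le2\delta W$. □

## C Proof of Lemma 4

We adapt the signature count of Pach, Solymosi and Tardos [17]. Some level $k\le R$ of a breadth-first tree of the ball has at least $\lambda^R/(R+1)$ nodes. Keep these nodes and their ancestors.

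Call $P\subseteq\{0,\dots,k-1\}$ a *pattern* if there is a subtree, with the same root and depth, whose nodes have two children at the levels in $P$ and one child at the other levels before $k$. We claim that the number of leaves is at most $\sum_P\Delta^{|P|}$, summed over the patterns.

This is clear for $k=0$. For the induction step, apply the claim to the subtree of each child of the root. A pattern $P$ that occurs in $j\le\Delta$ of these subtrees contributes $j\Delta^{|P|}$ in total. It yields the pattern $P+1$ of the whole tree, and also $\{0\}\cup(P+1)$ if $j\ge2$. These contribute at least $j\Delta^{|P|}$, which proves the claim.

If every pattern had size below $4\kappa R$, the number of leaves would be at most
$$\sum_{j\le4\kappa R}\binom Rj\Delta^j\le(e\Delta/4\kappa)^{4\kappa R}.$$
For large $R$ this is less than $\lambda^R/(R+1)$, a contradiction. □

## D Proof of Lemma 5

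Write $L=\ell_i$, and note that $L\ge\kappa R$. The argument is symmetric in the two spins, so assume $(-1)^i=+1$. Consider the $t_1$ steps preceding the given one, and let $\beta$ be the inverse temperature at the first of them. Put
$$C_\ell=\beta e^{\ell/R},\qquad J_\ell=C_\ell/n_\ell.$$

**A comparison chain.** At an update of an engine node, the log-odds of $+1$ is a sum of two terms. One is the log-ratio of the numbers of labels with the two spins. The other is $\beta_t$ times the weighted sum of the neighboring spins. The edges at a node have total weight at most $2e$, and $\beta_t-\beta\le2\beta/\sqrt\tau=o(1)$ during these steps. So replacing $\beta_t$ by $\beta$ changes the log-odds by at most $1$.

Define fields $h_L=6K$ and
$$h_\ell=-2-(\ln q)\,\mathbf 1[\ell\text{ is a sensor level}]\qquad(\ell<L).$$
On levels $0,\dots,L$, consider the Ising measure
$$\nu(\sigma)\propto\exp\sum_v\Big(h_{\ell(v)}\mathbf 1[\sigma_v=+1]-J_{\ell(v)}\mathbf 1[\sigma_v\ne\sigma_{\mathrm{parent}(v)}]\Big),$$
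where $\ell(v)$ is the level of $v$ and the parent of $o$ is fixed at $-1$.

Whenever the true spins lie above a configuration $\sigma$, the true log-odds at each node is at least its log-odds under $\nu$ at $\sigma$. For $\ell<L$ this is immediate from the definition of $h_\ell$. At level $L$, the children contribute at least $-e\beta/n_L\ge-2eK$, and $\ln(q-1)-1-2eK\ge6K$.

Run the Gibbs sampler of $\nu$ from the all-minus state with the same node choices, idling when another node of $G$ is chosen. By monotone coupling it stays below the true spins. It therefore suffices to bound the probability that its root is $-1$ after $t_1$ steps.

**Equilibrium.** Let $u_\ell$ be the log-odds of a level-$\ell$ node in the Ising measure on its own subtree, with the edge to its parent removed. A child with log-odds $u$ and coupling $J$ adds
$$\ln\frac{e^u+e^{-J}}{1+e^{u-J}}\ge\min\{u,J\}-\ln2$$
to the log-odds of its parent. Put $U_\ell=n_\ell u_\ell$ and $\Lambda_\ell=n_\ell(|h_\ell|+2)$. Then $U_L=6Kn_L\ge C_L$, and
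$$U_\ell\ge\min\{U_{\ell+1},C_{\ell+1}\}-\Lambda_\ell\qquad(\ell<L).$$
Iterating gives
$$U_\ell\ge\min_{\ell<k\le L}\Big(C_k-\sum_{j<k}\Lambda_j\Big). \tag{9}$$

A sensor level $j<L$ has $L-j\ge g$, so $\ln q\le2^{\kappa(L-j)/2}$. With (7), this gives $\Lambda_j\le5n_L2^{-\kappa(L-j)/2}$ for every $j<L$. Since $n_L\le\beta/K$, the choice of $K$ yields
$$\sum_{j<k}\Lambda_j\le\frac{\beta\xi}4\,2^{-\kappa(L-k)/2}.$$

Now let $\ell\le L-\xi R$, and recall that $C_k-C_\ell\ge\beta(k-\ell)/R$. There are two cases for $k$ in (9).

- If $k\ge L-\xi R/2$, then $C_k-C_\ell\ge\beta\xi/2$, while the sum is at most $\beta\xi/4$.
- Otherwise $C_k-C_\ell\ge\beta/R$, while the sum is at most $\beta2^{-\kappa\xi R/4}$.

In both cases the difference is at least $\beta/(2R)$ for large $R$. Hence
$$U_\ell\ge C_\ell+\frac\beta{2R}\qquad\text{for all }\ell\le L-\xi R. \tag{10}$$
In particular $\nu(\sigma_o=-1)\le e^{-(u_0-J_0)}\le\exp(-2^{\kappa R}/2R)$.

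**Relaxation.** We bound the spectral gap by recursion on subtrees, in the spirit of [2]. Let $v$ be at level $\ell<L$, and condition on either spin of its parent. Let $\Pi_1$ be conditional expectation given $\sigma_v$, and $\Pi_2$ conditional expectation given the proper descendants of $v$. Both act on mean-zero functions of the subtree of $v$.

Consider the two-state chain on $\sigma_v$ that resamples all proper descendants and then $v$. Let $p_\ell$ be a lower bound on its probability of moving from $-1$ to $+1$. Its second eigenvalue is $\|\Pi_1\Pi_2\|^2$, and is at most $1-p_\ell$. Orthogonal projections satisfy $\|\Pi_1+\Pi_2\|\le1+\|\Pi_1\Pi_2\|$. So for every function $F$,
$$\frac{p_\ell}2\mathrm{Var}(F)\le\mathbb E\,\mathrm{Var}_v(F)+\mathbb E\,\mathrm{Var}(F\mid\sigma_v),$$
where $\mathrm{Var}_v$ is the variance given all spins but $\sigma_v$. Given $\sigma_v$, the subtrees of the children are independent. Tensorization of variance and induction on the level give
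$$\mathrm{Var}_\nu(F)\le P\sum_v\mathbb E_\nu\mathrm{Var}_v(F),\qquad P=\prod_{\ell<L}\frac2{p_\ell}.$$

We bound $p_\ell$ in two ranges.

- Suppose $\ell+1\le L-\xi R$. By (10), $u_{\ell+1}\ge J_{\ell+1}$. So even when $\sigma_v=-1$, all children of $v$ are $+1$ with probability at least $1/4$. The log-odds at $v$ is then at least $h_\ell+(C_{\ell+1}-C_\ell)/n_\ell\ge-2-\ln q$. Thus $p_\ell=\Omega(1)$.
- Otherwise $n_\ell\ge n_L2^{-\xi R-1}$. The couplings at $v$ then total at most $2e\beta/n_\ell\le8eK2^{\xi R}$. Thus $p_\ell\ge\exp(-O(2^{\xi R}))$.

It follows that $\ln P=O(R2^{\xi R})$.

The transition operator of the comparison chain is an average of $n$ orthogonal projections. It is therefore positive semidefinite, with spectral gap at least $1/(nP)$. By the standard spectral bound (see, e.g., [11]), its total variation distance from $\nu$ after $t_1$ steps is at most $(\min\nu)^{-1/2}e^{-t_1/(nP)}$. Here $\ln(1/\min\nu)=2^{O(R)}$, whereas
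$$t_1/(nP)\ge\exp\big(2^{2\xi R}-O(R2^{\xi R})\big).$$
So the distance is at most $\exp(-2^{\kappa R}/2R)$. Adding the equilibrium bound proves the lemma. □

## E Proof of Lemma 6

(a) The coefficients satisfy $1/40<b_j\le1/20$ and $b_{j-1}-b_j=1/(40m)$.

An update at $y_j$ with $j\ge1$ chooses among the four pairs $(d_{j-1},d_j)$ with a given sum modulo $4$. The cost of a pair is $b_{j-1}d_{j-1}^2+b_jd_j^2$.

| Sum | Best pair | Other pairs |
|---|---|---|
| 0 | (0,0) | (1,3), (2,2), (3,1) |
| 1 | (0,1) | (1,0), (2,3), (3,2) |
| 2 | (1,1) | (0,2), (2,0), (3,3) |
| 3 | (1,2) | (2,1), (0,3), (3,0) |

In each row, every other pair costs at least $1/(40m)$ more than the best one.

At $y_0$, a spin different from $\sigma_o$ costs $1$. The two positions with spin $\sigma_o$ give $d_0\in\{0,2\}$ or $d_0\in\{1,3\}$. The best position is the one with spin $\sigma_o$ and $d_0\le1$, by a margin of at least $4b_0$.

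(b) In a settled state, every consecutive pair is one of $(0,0),(0,1),(1,1),(1,2)$. So $(d_j)$ is non-decreasing, and its entries lie in $\{0,1\}$, except that it may end with $1,2$.

From the first settled moment on, the only possible moves are $(1,0)\to(0,1)$ and setting $d_0$ to $0$ or $1$. These moves preserve the stated restriction on the entries. They never alter an entry in the maximal non-zero suffix of $(d_1,\dots,d_{m-1})$. The length of this suffix therefore never decreases.

Suppose that the length is the same at two consecutive settled moments and is less than $m-1$. At both moments all entries before the suffix are zero, so the two sequences $(d_j)$ are equal. Then $z_0=\sum_jd_j$ has the same parity at both moments. This contradicts the alternation of the spins. So the length grows by at least one each time until it reaches $m-1$, and it is at least $k-1$ from the $k$-th moment on. □

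## F Proof of Lemma 7

Let $h=\lceil m/2\rceil$, and fix a time $t\geq0$ no later than the end of stroke $h$. Up to this time, the inverse temperature is at most $2Kn_{\ell_h}$.

For $i\ge h$, choose a matching of at least $n_{\ell_i}/2$ engine edges between levels $\ell_i-1$ and $\ell_i$. The edges at a matched node have total weight at most $4e/n_{\ell_i}$. So at its initialization and at each of its updates, it takes either spin with conditional probability at least
$$p_0=\frac1{1+qe^{8eK}}.$$

Condition on the node choices, and regard the initial labels as drawn one at a time. For each matching edge, the last draw at either end up to time $t$ makes the two spins differ with conditional probability at least $p_0$. These draws are distinct for distinct edges. So the number of disagreeing edges dominates a binomial variable with success probability $p_0$. By the Chernoff bound, this number is at least $p_0n_{\ell_i}/4$, except with probability $\exp(-p_02^{\kappa R}/16)$.

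Each disagreeing edge costs at least $1/n_{\ell_i}$, and there are at least $m/2$ indices $i\ge h$. Hence the cost at time $t$ is below $p_0m/8$ with probability at most
$$\zeta=m\exp(-p_02^{\kappa R}/16).$$

It remains to pass to all times at once. Stroke $h$ ends within $\tau^2n$ steps. The cost changes only when one of the at most $4^R$ nodes of the engine and spring is chosen. If the cost is ever too small in this period, it is too small either at the end of the period or just before such a choice. Each choice is independent of the past, so this has probability at most $(1+\tau^24^R)\zeta$. By (6), this is $o(1)$. □
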